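# On Computing the Solution of a Nonconcave Program from Its Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Once the optimal dual variables of a nondegenerate linear program are known, its solution is found by solving linear equations. This paper proves a counterpart for a class of NP-hard nonconcave programs, namely separable polynomial programs of bounded degree and block size whose Lagrangian Hessian is not identically singular. For all but an exponentially small set of right-hand sides and linear objective terms, polynomially many digits of a nonzero multiplier vector suffice to solve the Kuhn-Tucker equations for the primal variables in polynomial time. This is so even when there is only one multiplier.

Consider the problem

$$\text{(P):}\qquad \text{maximize } f(x)+\langle c,x\rangle,\quad\text{subject to } g(x)\le b,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are polynomial maps with rational coefficients. For a nonempty set $I\subseteq\{1,\dots,m\}$ and $\lambda\in\mathbb R^I$, put

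$$L(x,\lambda)=f(x)-\sum_{i\in I}\lambda_i g_i(x),\qquad H(x,\lambda)=\nabla_x^2L(x,\lambda).$$

Let $S(\lambda)$ be the set of real $x$ satisfying

$$K_1:\quad \nabla_xL(x,\lambda)+c=0,$$

$$K_2:\quad g_i(x)=b_i,\quad i\in I.$$

If a local solution $x^*$ has a Kuhn-Tucker multiplier $\lambda^*\ne0$ with support $I$, then $x^*\in S(\lambda^*)$. We call $I$ *regular* if $\det H$ is not the zero polynomial. Every $I$ is regular if $\nabla^2f$ is nonsingular at even one point.

Gould and Howe [1] asked how $x^*$ can be found when $\lambda^*$ is known. Under second order sufficiency and strict complementarity, they showed that $x^*$ is among the local maximizers of an exponential Lagrangian built from $\lambda^*$, and they proposed a search through those maximizers. Two difficulties remain.

(1) Different local solutions might have the same multiplier. Gould and Howe considered this unlikely, but reported that they had no weak conditions excluding it [1, Section V].

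(2) The search may be exponentially long. Even if $f$ and $g$ are sums of functions of one variable, $K_1$ can leave several candidates for each variable. Choosing among them so as to satisfy $K_2$ is a subset-sum problem.

The later theory of augmented Lagrangians gives local and global saddle points under more general hypotheses [2], [3], [4], and exact duality for mixed-integer convex quadratic programs [5]. It leaves a nonconcave maximization to be done. For separable programs, methods based on the Shapley-Folkman theorem give approximate solutions, with an error governed by the nonconcavity of the blocks [6], [7], [8]. In [9], the choice among candidate responses to a price is made by an integer program. These methods work with the ordinary dual problem, whose solution generally differs from $\lambda^*$ when there is a duality gap.

Our results address both difficulties.

(i) If $I$ is regular and the constraints in $I$ satisfy a rank condition, then for almost all $(b,c)$ the point $x^*$ is a rational function of $b$, $c$ and $\lambda^*$. Separability is not needed. One strictly convex quadratic constraint in $I$ is enough, whatever the polynomial $f$.

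(ii) Suppose (P) is separable, with bounded degree and block size, and $I$ is regular. Outside an exponentially small set of $(b,c)$, the set $S(\lambda^*)$ is a Cartesian product whose factors can be computed in polynomial time. For blocks of one variable, every variable that occurs in a constraint of $I$ is determined. This is the main result.

(iii) If the linear terms of the constraints are also generic, then under a corresponding regularity condition all of $x^*$ is recovered. The program may then also contain integer variables, bounds on the separable variables whose multipliers are not given, and a quadratic block of any size.

An example shows that (ii) applies to programs which remain NP-hard when $\lambda^*$ is withheld. It also shows that recovery from $\lambda^*$ is NP-hard for exceptional data. The results thus say how much the multipliers are worth. They do not give a way of finding them.

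The use of lattice reduction on random subset-sum problems is due to Lagarias and Odlyzko [10] and Frieze [11]. It was extended to regression from a single observation in [12]. The last step in the proof of (iii) is their argument. In (ii), however, the weights are algebraic functions which can satisfy exact integer relations, and lattice reduction may return a wrong answer. We show that even a wrong answer has the right derivatives with respect to $c$, and that these derivatives identify the solution. The perturbations $(b,c)$ are those of Spingarn and Rockafellar [13]. That generic prices reveal discrete information is an idea of Radner [14]. Formulas in the direction opposite to (i), giving $\lambda^*$ in terms of $x^*$, are due to Nie [15].

Section II proves (i) and (ii), and Section III discusses their scope. Section IV proves (iii). Section V contains the example, and Section VI an application to the optimal response function.

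## II. Results

Throughout, $|\cdot|$ is the maximum norm and $g_I=(g_i)_{i\in I}$. A solution of $K_1$ is *nondegenerate* if $H$ is nonsingular there. For a polynomial $h(x)$, write $r_h=H^{-1}\nabla h$.

Let $I$ be regular, and let $E=\mathbb C(x,\lambda)$ be the field of rational functions. Regard $c=-\nabla_xL(x,\lambda)$ as a vector of elements of $E$. The map $(x,\lambda)\mapsto(c,\lambda)$ has Jacobian $\pm\det H\neq0$. Hence $c,\lambda$ are algebraically independent, and $E$ is a finite extension of $F=\mathbb C(c,\lambda)$.

The partial derivatives in $c$ and $\lambda$ extend uniquely to every algebraic extension of $F$. They therefore preserve each intermediate field $E'$, and they commute with the normalized trace $[E:E']^{-1}\operatorname{Tr}_{E/E'}$. An element whose derivatives in $c$ all vanish is algebraic over $\mathbb C(\lambda)$, as one sees by differentiating its minimal polynomial over $F$. The same holds with $c$ and $\lambda$ exchanged. Differentiation of $K_1$ gives

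$$(2.1)\qquad \frac{\partial x}{\partial c}=-H^{-1},\qquad \nabla_c\,h(x)=-r_h,\qquad \frac{\partial x}{\partial\lambda_i}=r_{g_i}.$$

**LEMMA 1.** Let $I$ be regular and let $h$ be a polynomial. For $(c,\lambda)$ outside the zero set of a nonzero polynomial, two nondegenerate solutions of $K_1$ give the same value to $h$ if and only if they give the same value to $r_h$.

PROOF: By (2.1), the entries of $r_h$ lie in $F(h)$. Conversely, let $\bar h$ be the normalized trace of $h$ from $E$ to $F(r_h)$. Then $\nabla_c\bar h=-r_h=\nabla_ch$, so $h-\bar h$ is algebraic over $\mathbb C(\lambda)$. Since $E$ is purely transcendental over $\mathbb C(\lambda)$, we have $h-\bar h\in\mathbb C(\lambda)$. Thus $F(h)=F(r_h)$.

Each of $h$ and $r_h$ is therefore a polynomial in the other, with coefficients in $F$. These identities hold at every nondegenerate solution at which the denominators of the coefficients do not vanish. □

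The condition for uniqueness is the following.

(R): The map $(x,\mu)\mapsto\sum_{i\in I}\mu_i\nabla g_i(x)$ has a zero $(x^0,\mu^0)\in\mathbb C^n\times\mathbb C^I$ at which its derivative has rank $n$.

**THEOREM 1.** Suppose $I$ is regular and (R) holds. There are a nonzero polynomial $q$ and a polynomial map $Y$ such that every solution of $K_1$ satisfies

$$(2.2)\qquad q(c,\lambda)\,x=Y(g_I(x),c,\lambda).$$

For $(b,c)$ outside a proper algebraic set, $q(c,\lambda)\ne0$ at every solution $(x,\lambda)$ of $K_1,K_2$. Consequently, for such data, $S(\lambda)$ has at most one point for every $\lambda$.

REMARK: Condition (R) does not involve $f$, and $x^0$ need not be feasible. Both (R) and regularity hold if some linear combination of the $g_i$, $i\in I$, has a nondegenerate critical point. For $n=1$, taking $\mu^0=0$ shows that (R) holds whenever one of these $g_i$ is nonconstant.

PROOF OF THEOREM 1. (i) We first show that $\mathbb C(c)$ is algebraically closed in $E$. Let $\hat c$ be a vector of $n$ indeterminates, and consider the equations

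$$\sum_{i\in I}\mu_i\nabla g_i(x)=s\,(\nabla f(x)+\hat c).$$

By (R) and the formal implicit function theorem, they determine $n$ of the coordinates of $(x-x^0,\mu-\mu^0)$ as power series over $\mathbb C(\hat c)$ in $s$ and the other $|I|$ coordinates. Let $\mathcal O$ be this ring of power series.

The subfield $\mathbb C(x,\mu,s)$ of the fraction field of $\mathcal O$ contains $\hat c$ and the $|I|+1$ variables of $\mathcal O$. Its $n+|I|+1$ generators are therefore algebraically independent. So the substitution $\lambda=\mu/s$ embeds $E$ in the fraction field, and it sends $c$ to $\hat c$.

An element of the fraction field that is algebraic over $\mathbb C(\hat c)$ lies in $\mathcal O$, because $\mathcal O$ is integrally closed. Subtracting its constant term gives a nonunit $w$ that is algebraic over $\mathbb C(\hat c)$. If $w$ were nonzero, its inverse would lie in $\mathbb C(\hat c)[w]\subseteq\mathcal O$. Hence $w=0$, which proves the claim.

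(ii) Let $\bar x$ be the normalized trace of $x$ from $E$ to $E'=F(g_I)$. By (2.1), $\partial x/\partial\lambda_i=-\nabla_cg_i$ has its entries in $E'$. Hence $\partial(x-\bar x)/\partial\lambda_i=0$ for every $i\in I$. The entries of $x-\bar x$ are thus algebraic over $\mathbb C(c)$, and by (i) they belong to it. So $x$ has its entries in $E'=F[g_I]$. Clearing denominators gives (2.2).

(iii) The equation $q(-\nabla_xL,\lambda)=0$ defines a proper algebraic subset of $\mathbb C^{n+|I|}$. Its image under $(x,\lambda)\mapsto(g_I(x),-\nabla_xL)$ has dimension less than $n+|I|$. This proves the remaining assertions. □

We now turn to computation. Fix integers $d\ge2$ and $\kappa\ge1$. Call (P) *separable* if $x=(x_1,\dots,x_p)$, with $x_j\in\mathbb R^{n_j}$ and $n_j\le\kappa$, and

$$f(x)=\sum_jf_j(x_j),\qquad g_i(x)=\sum_jg_{ij}(x_j),$$

where all degrees are at most $d$. The numbers $p$ and $m$ are unrestricted.

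Let $\ell$ be any integer that is at least $n+m$ and at least the binary length of $f,g$. It also serves as the parameter of accuracy. The symbol $\operatorname{poly}(\ell)$ denotes a polynomial depending only on $d$ and $\kappa$. A quantity is *moderate* if its size is at most $2^{\operatorname{poly}(\ell)}$.

We use Bézout's bound: $k$ equations of degree at most $d$ in $k$ unknowns have at most $d^k$ nonsingular solutions. We also use Tarski-Seidenberg elimination, and the following fact. If a rational polynomial system in a fixed number of variables has finitely many real solutions, they can be listed in time polynomial in its length and in the number of digits required. See [16] for these results.

**LEMMA 2.** Let $Q$ be a nonzero polynomial with integer coefficients and degree at most $e$. Let $\rho\ge1$ and $0<\theta\le1$. Then $|Q|\ge\theta^e$ on all but at most a fraction $e\theta$ of the cube $[-\rho,\rho]^k$.

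PROOF: The case $k=0$ is clear. Let $Q$ have degree $e'$ in the last variable. By induction, its leading coefficient has size at least $\theta^{e-e'}$ outside a fraction $(e-e')\theta$. With the other variables fixed, the last one is within $\theta$ of one of the $e'$ complex roots on a fraction at most $e'\theta$ of its range. Factoring $Q$ gives the result. □

The multiplier depends on the data, so it cannot be treated as an independent random vector. The next lemma removes this obstacle.

**LEMMA 3.** There is a polynomial $\pi$, depending only on $d$, with the following property. Let $\Psi,\Phi:\mathbb R^k\to\mathbb R^k$, $k\le\ell$, be polynomial maps of degree at most $d$, with rational coefficients and binary length at most $\ell$. Suppose $\det\Psi'\not\equiv0$. If a Borel set $B$ has measure at most $2^{-\pi(\ell)}$, then

$$\{\Phi(u):\ |u|\le2^\ell,\ \Psi(u)\in B\}$$

has measure at most $2^{-\ell}$.

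PROOF: On the cube $|u|\le2^\ell$ we have $|\det\Phi'|\le J$ for a moderate $J\ge1$. The polynomial $\det\Psi'$ has degree at most $dk$, and its coefficients have a moderate common denominator. By Lemma 2 there is an $\eta>0$, with $1/\eta$ moderate, such that $|\det\Psi'|<\eta$ only on a part of the cube of measure at most $2^{-\ell-1}/J$.

On the rest of the cube, $\Psi$ is at most $d^k$ to one. By the area formula, the inverse image of $B$ there has measure at most $d^k\operatorname{meas}(B)/\eta$. Choose $\pi$ to make this at most $2^{-\ell-1}/J$. Since $\Phi$ multiplies measure by at most $J$, the result follows. □

**LEMMA 4.** Let $a\in\mathbb Q^N$ and rationals $\beta$, $\varepsilon>0$, $\nu\ge1$ be given, and put $C=2^{N+1}$. In polynomial time one can find $z\in\mathbb Z^N$ with the following property. Every $z^*\in\mathbb Z^N$ with $|z^*|\le\nu$ and $|\langle a,z^*\rangle-\beta|\le\varepsilon$ satisfies

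$$|z-z^*|\le C\nu,\qquad|\langle a,z-z^*\rangle|\le C\varepsilon.$$

PROOF: Given a rational lattice of rank $N$ and a rational target, Babai's algorithm [17], based on [18], finds in polynomial time a lattice point whose Euclidean distance from the target is at most $2^{N/2}$ times the least possible. Apply it to the lattice of points $(z/\nu,\langle a,z\rangle/\varepsilon)$ and the target $(0,\beta/\varepsilon)$. The point given by $z^*$ is within $\sqrt{N+1}$ of the target. It is therefore within $(1+2^{N/2})\sqrt{N+1}\le C$ of the point found. □

**THEOREM 2.** For fixed $d$ and $\kappa$ there is a deterministic algorithm with the following property. For each separable $f,g$ and each $\ell$ as above, there is an exceptional set of measure at most $2^{-\ell}$ in the cube $|b|,|c|\le2^\ell$. Let $(b,c)$ be any other point of the cube, and let $I$ be any regular set. Let $\lambda\in\mathbb R^I$ be any vector with $|\lambda|\le2^\ell$ for which $S(\lambda)$ contains a point of norm at most $2^\ell$. Then:

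(a) $S(\lambda)=S_1\times\dots\times S_p$, where $S_j$ has at most $d^\kappa$ points and each $g_{ij}$, $i\in I$, is constant on $S_j$. If the functions $g_{ij}$, $i\in I$, satisfy (R) in the variables of block $j$, then $S_j$ is a single point.

(b) Given $f,g,I,\ell$ and $\operatorname{poly}(\ell)$ binary digits of $b,c,\lambda$, the algorithm lists each $S_j$ to accuracy $2^{-\ell}$ in time $\operatorname{poly}(\ell)$. It also marks the points of $S_j$ at which $f_j(x_j)+\langle c_j,x_j\rangle$ is largest.

REMARK: The bound $2^{-\ell}$ is on absolute measure, so the theorem applies to very small random perturbations of any prescribed data, as in smoothed analysis [19]. If $(b,c)$ is uniform in a subcube of side $\sigma$, the probability of failure is at most $2^{-\ell}\sigma^{-m-n}$. The running time needed is thus polynomial in $\log(1/\sigma)$.

PROOF OF THEOREM 2. (i) *Reduction to independent $c$ and $\lambda$.* Fix a regular $I$, and write $b'=(b_i)_{i\notin I}$. Put

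$$\Psi(x,\lambda,b')=(-\nabla_xL,\ \lambda,\ b'),\qquad\Phi(x,\lambda,b')=(-\nabla_xL,\ g_I(x),\ b').$$

Then $\det\Psi'=\pm\det H\not\equiv0$. At a solution of $K_1,K_2$ these maps take the values $(c,\lambda,b')$ and $(c,b)$.

Let $\Theta$ be the cube $|c|,|\lambda|\le2^\ell$. Apply Lemma 3, with $\ell$ enlarged polynomially, to the product of a set $B\subseteq\Theta$ with the cube $|b'|\le2^\ell$. We obtain a $\delta>0$, with $1/\delta$ moderate, for which the following is true. If $\operatorname{meas}(B)\le\delta$, then the data in our cube that admit a solution with $|x|\le2^\ell$ and $(c,\lambda)\in B$ have measure at most $2^{-\ell-m}$.

There are fewer than $2^m$ sets $I$. It therefore suffices to prove (a) and (b) for $(c,\lambda)$ outside a set $B_1\cup B_2\subseteq\Theta$ of measure at most $\delta$.

(ii) *The candidates in each block.* Condition $K_1$ says that each $x_j$ is a critical point of

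$$\varphi_j=f_j+\langle c_j,\cdot\rangle-\sum_{i\in I}\lambda_ig_{ij}.$$

Call the nondegenerate real critical points of $\varphi_j$ the *candidates* of block $j$. There are at most $D=d^\kappa$ of them. Write $r_{ij}=(\nabla^2\varphi_j)^{-1}\nabla g_{ij}$.

For given $i$ and $j$, let $w$ be the vector of coefficients of $\varphi_j$ and $g_{ij}$. Let $T(w)$ be the finite set of numbers

$$|\xi|,\qquad|\det\nabla^2\varphi_j(\xi)|,\qquad|r_{ij}(\xi)-r_{ij}(\xi')|,\qquad|\varphi_j(\xi)-\varphi_j(\xi')|,$$

where $\xi,\xi'$ range over the candidates. Regard $w$ for the moment as a free variable. By Tarski-Seidenberg elimination, the signs of finitely many integer polynomials $Q(w,t)$ decide whether $t\in T(w)$. Add to this family polynomials in $w$ alone whose signs decide whether $\varphi_j$ has a degenerate real critical point. The family depends only on $d$ and $n_j$.

Every $t\in T(w)$ is a root of some $Q(w,\cdot)$ that is not identically zero. Otherwise all signs would be constant near $t$, and $T(w)$ would be infinite.

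Now substitute for $w$ its value, which is affine in $(c,\lambda)$. Each coefficient of each $Q(w,\cdot)$ becomes a polynomial in $(c,\lambda)$ of bounded degree, with moderate coefficients and a moderate common denominator. Discard those that vanish identically. By Lemma 2, all the others, for all $i$ and $j$, have moderate reciprocals outside a set $B_1$ of measure at most $\delta/2$.

Since $H$ is block diagonal, $I$ is regular for each block. Add to $B_1$ the null sets given by Lemma 1 for each block and each $h=g_{ij}$. For each block satisfying (R), add also the zero set of the polynomial $q$ of Theorem 1.

The retained polynomials have moderate gradients. Hence each point of $\Theta\setminus B_1$ is the center of an open cube $U$, whose side has moderate reciprocal, on which they keep their signs and have moderate reciprocals. By Cauchy's bounds on roots, there is a moderate $M$ such that, throughout $U$,

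$$(2.3)\qquad\text{every nonzero member of }T(w)\text{ lies in }[1/M,\,M].$$

By Sard's theorem, $\varphi_j$ has only nondegenerate critical points at almost every point of $U$. Since the signs are constant, this holds at every point of $U$.

The critical points are thus bounded and nondegenerate over $U$, so they form smooth branches defined on all of $U$. By (2.1) and (2.3), the functions $\xi$, $g_{ij}(\xi)$, $r_{ij}(\xi)$ and $\varphi_j(\xi)$ have moderate derivatives along these branches. We may therefore solve each block at a rational approximation to $(c,\lambda)$. This yields all the candidates and all these values, to any prescribed $\operatorname{poly}(\ell)$ digits, in polynomial time.

(iii) *A combination with a small value has small derivatives.* Put $N=pD$ and $C=2^{N+1}$, and let $\varepsilon>0$ be chosen below. Define $B_2$ as the set of $(c,\lambda)\in\Theta$ for which there exist $i\in I$, integers $y_{js}$ with $|y_{js}|\le C$, and candidates $\xi_{js}$ ($j\le p$, $s\le D$, repetitions allowed) such that

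$$(2.4)\qquad\Big|\sum_{j,s}y_{js}\,g_{ij}(\xi_{js})\Big|\le2C\varepsilon,$$

$$(2.5)\qquad\Big|\sum_sy_{js}\,r_{ij}(\xi_{js})\Big|\ge\frac1{4M}\quad\text{for some }j.$$

This set is semialgebraic. To estimate its measure, fix $i$, $y$, the block $j$ in (2.5), and a coordinate $k$ of that block in which (2.5) holds. Fix all entries of $(c,\lambda)$ except $\tau=c_{jk}$. The contribution of the other blocks to (2.4) lies in a set of at most $D^N$ numbers that does not depend on $\tau$. Fix one of these numbers, $\alpha$.

The tuples $(\tau,\xi_{j1},\dots,\xi_{jD})$ form a smooth curve on which $\tau$ is a local coordinate. On this curve put $h=\alpha+\sum_sy_{js}g_{ij}(\xi_{js})$. By (2.1), $-dh/d\tau$ is the $k$th coordinate of the sum in (2.5).

A point where $h$ takes a given value and $dh/d\tau\ne0$ is a nonsingular solution of $Dn_j+1$ equations of degree at most $d$ in as many unknowns. There are at most $d^{D\kappa+1}$ such points. The area formula gives

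$$\int_{\{|h|\le2C\varepsilon\}}\Big|\frac{dh}{d\tau}\Big|\,|d\tau|\le4C\varepsilon\,d^{D\kappa+1}.$$

So the offending values of $\tau$ have measure at most $16MC\,d^{D\kappa+1}\varepsilon$. Integrating over the other entries and summing over the choices, we obtain

$$\operatorname{meas}(B_2)\le mn\,(2C+1)^ND^N\operatorname{meas}(\Theta)\cdot16MC\,d^{D\kappa+1}\,\varepsilon.$$

The coefficient of $\varepsilon$ is moderate and does not involve $\varepsilon$. Choose $\varepsilon=2^{-\operatorname{poly}(\ell)}$ so that $\operatorname{meas}(B_2)\le\delta/2$.

(iv) *The algorithm.* Let $(c,\lambda)\notin B_1\cup B_2$, with $S(\lambda)$ nonempty. List the candidates of block $j$ as $\xi_{j1},\dots,\xi_{jD}$, repeating some if necessary. For each $i\in I$, carry out the following steps.

1. Compute rationals $a_{js}$ and $\beta$ within $\varepsilon/(N+1)$ of $g_{ij}(\xi_{js})$ and $b_i$.
2. Apply Lemma 4 with $\nu=1$, obtaining $z$.
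3. Form $\hat r_{ij}=\sum_sz_{js}\,r_{ij}(\xi_{js})$ for each $j$.

Let $S_j$ consist of the candidates $\xi$ with $|r_{ij}(\xi)-\hat r_{ij}|<1/(2M)$ for all $i\in I$.

To verify this, take any $x\in S(\lambda)$. Let $z^x$ be a zero-one vector that selects one copy of $x_j$ in each block. By $K_2$, $|\langle a,z^x\rangle-\beta|\le\varepsilon$. Lemma 4 shows that $y=z-z^x$ satisfies $|y|\le C$ and $|\langle a,y\rangle|\le C\varepsilon$. Allowing for the rounding, $y$ satisfies (2.4). Since $(c,\lambda)\notin B_2$, (2.5) fails. That is,

$$|\hat r_{ij}-r_{ij}(x_j)|<\frac1{4M}\quad\text{for every }j.$$

By (2.3), the distance from $r_{ij}(\xi)$ to $\hat r_{ij}$ is less than $1/(4M)$ if $r_{ij}(\xi)=r_{ij}(x_j)$, and greater than $3/(4M)$ otherwise. The test defining $S_j$ can therefore be decided with $\operatorname{poly}(\ell)$ digits. By Lemma 1,

$$S_j=\{\text{candidates }\xi:\ g_{ij}(\xi)=g_{ij}(x_j)\text{ for all }i\in I\}.$$

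The sets $S_j$ were defined without reference to $x$, so $S(\lambda)\subseteq S_1\times\dots\times S_p$. Conversely, each point of the product satisfies $K_1$ and gives $g_I$ the same value as $x$ does. It therefore lies in $S(\lambda)$. If block $j$ satisfies (R), then (2.2) shows that $S_j$ is a single point.

Finally, on $S_j$ the differences of $f_j+\langle c_j,\cdot\rangle$ equal those of $\varphi_j$. By (2.3) each is zero or of size at least $1/M$, so the maximizers can be marked exactly. □

## III. Discussion

Suppose that $\lambda^*\neq0$ is the multiplier of an unknown local solution $x^*$, and that the hypotheses of Theorem 2 hold. If every block satisfies (R), the algorithm returns $x^*$ itself. No starting point near $x^*$ is needed, and no assumption is made about the duality gap. For blocks of one variable, regularity and (R) hold as soon as each $f_j$ is nonlinear and each variable occurs in some constraint with a positive multiplier.

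Condition (R) can be dropped when $I$ contains all the constraints, as it does when $m=1$. Every point of $S(\lambda^*)$ is then feasible, and any choice of marked points is at least as good as $x^*$. Thus the multiplier of a global solution yields a global solution. The signs of the multipliers were never used, so the same is true for equality constraints.

Uniqueness does require some condition like (R). Take

$$f=-x_1^2-\big((x_2-x_1^2)^2-1\big)^2,\qquad g=x_1,$$

with $b$ near $-1$ and $c$ near $0$. There are two local solutions, with $x_1=b$ and $x_2-x_1^2$ near $\pm1$. Both have the multiplier $c_1-2(1-c_2)b$. The coincidence considered unlikely in [1] can therefore persist on an open set of data.

Regularity excludes variables that enter the whole program linearly, but such variables are easily added. Let the objective be $f(x)+\langle c,x\rangle+\langle c_0,u\rangle$ and the constraints $g(x)+Gu\le b$. Here $G$ is rational and counted in $\ell$, the data are $(b,c,c_0)$, and $I$ is regular for $f,g$. In step (i), use the maps

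$$\Psi=(-\nabla_xL,\ \lambda,\ u,\ b'),\qquad\Phi=(-\nabla_xL,\ G_I^T\lambda,\ g_I(x)+G_Iu,\ b').$$

In steps (ii) to (iv), keep the functions $\varphi_j$. Replace the equations $g_i=b_i$ by $\langle\omega,g_I\rangle=\langle\omega,b_I\rangle$, where $\omega$ runs through a rational basis of the left null space of $G_I$. Lemma 1 applies to these combinations, so the proof is unchanged. The $x$-parts of the solutions form a product, which the algorithm computes, and $u$ is found from $G_Iu=b_I-g_I(x)$. With no nonlinear blocks, this is the usual procedure of linear programming.

Theorem 2 uses separability in an essential way. A large block that does not occur in the constraints is an unconstrained problem about which $\lambda^*$ says nothing. We do not know whether the rational function of Theorem 1 can be evaluated in polynomial time, for most data, when the program is not separable.

## IV. Integer Variables and Quadratic Blocks

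Consider now

$$(\mathrm P'):\qquad\text{maximize } f(x)+\langle c,x\rangle,\quad\text{subject to } g(x)+Ax\le b,$$

where $x=(u,v,x_1,\dots,x_p)$ and the matrix $A$, with rows $A_i$, is part of the variable data. Each of $f,g_1,\dots,g_m$ is the sum of a rational polynomial of degree at most two in $(u,v)$ and a separable function of $(x_1,\dots,x_p)$. The dimensions of $u$ and $v$ are arbitrary. The variables range as follows.

- The vector $u$ is real and otherwise unrestricted.
- The vector $v$ lies in an arbitrary set of integer vectors, which need not be known to the algorithm.
- Each coordinate of $x_1,\dots,x_p$ lies in a given finite union of closed intervals, possibly unbounded or reduced to points. The finite endpoints are rational, and their binary length is counted in $\ell$.

Multipliers are supplied only for the $m$ displayed constraints. The case $p=0$ is mixed-integer quadratically constrained quadratic programming.

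Call a coordinate *fixed* if it belongs to $v$ or lies at an endpoint, and *free* otherwise. A *state* specifies the fixed coordinates and their values. Let $L$ be formed from $f$ and $g$ as before, and put $c'=c-\sum_{i\in I}\lambda_iA_i$. The Kuhn-Tucker equations in the free variables are

$$K_1':\quad\text{the free coordinates of }\nabla_xL(x,\lambda)+c'\text{ vanish},$$

$$K_2':\quad g_i(x)+\langle A_i,x\rangle=b_i,\quad i\in I.$$

Here a nonempty $I$ is called regular if, in every state, the Hessian determinant of $L$ in the free variables is not identically zero. An empty determinant equals one. If $t$ times the sum of squares of the coordinates is added to $f$, then every $I$ is regular for all but finitely many $t$.

**THEOREM 3.** For fixed $d$ and $\kappa$ there is a deterministic algorithm with the following property. For each program $(\mathrm P')$ and each $\ell$ as above, there is an exceptional set of measure at most $2^{-\ell}$ in the cube $|A|,|b|,|c|\le2^\ell$. For any other data in the cube, suppose $(x,\lambda)$ satisfies $K_1',K_2'$ for a regular $I$, with $|x|,|\lambda|\le2^\ell$. Then $x$ is the only such point for this $\lambda$. From $f,g,I,\ell$, the endpoints, and $\operatorname{poly}(\ell)$ digits of $A,b,c,\lambda$, the algorithm finds $v$ exactly and the other coordinates to accuracy $2^{-\ell}$, in time $\operatorname{poly}(\ell)$.

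PROOF: (i) Fix $I$ and a state with $|v|\le2^\ell$. The number of such choices is moderate. Take as independent variables the free entries of $x$, the entries of $c'$ in the fixed positions, and $\lambda,A,b'$. By $K_1'$ and $K_2'$, these determine $\Psi=(A,c',\lambda,b')$ and $\Phi=(A,b,c)$ polynomially. Up to sign, the Jacobian of $\Psi$ is the Hessian determinant in the free variables.

Lemma 3 now reduces the theorem as before. It suffices to succeed for $(A,c',\lambda)$ in a cube of moderate side, outside a set of a prescribed measure $\delta$, where $1/\delta$ is moderate.

(ii) Each block $x_j$ has only $\operatorname{poly}(\ell)$ states. Apply step (ii) of the proof of Theorem 2 to each of them, and apply Lemma 2 to $\det\nabla_u^2L$, which is a nonzero polynomial in $\lambda$. Outside a set of measure $\delta/2$, we can then compute two things to any prescribed $\operatorname{poly}(\ell)$ digits. One is a list of $\operatorname{poly}(\ell)$ candidates for each $x_j$, covering all its states. The other is the affine map $v\mapsto u$ defined by $K_1'$. Both depend only on $(c',\lambda)$, and all the numbers in them are moderate.

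(iii) For a solution $x$ of $K_1'$ with $|v|\le2^\ell$, form an integer vector $z^x$. Its entries are $1$, the $v_k$, the products $v_kv_{k'}$, and the zero-one indicators of the chosen candidates. Its dimension $N$ is at most $\operatorname{poly}(\ell)$, and $|z^x|\le\nu=4^\ell$.

Fix $i\in I$. Since $u$ is affine in $v$, there are linear maps $\Gamma$ and $X$ such that

$$g_i(x)=\Gamma(z^x),\qquad x=X(z^x).$$

Their coefficients are moderate and computable, and do not depend on $A$ when $(c',\lambda)$ is fixed. Equation $i$ of $K_2'$ reads $\Gamma(z^x)+\langle A_i,X(z^x)\rangle=b_i$. Round its coefficients and right side to within $\varepsilon/((N+1)\nu)$, and apply Lemma 4. For the resulting $z$, the vector $y=z-z^x$ satisfies

$$(4.1)\qquad|y|\le C\nu,\qquad|\Gamma(y)+\langle A_i,X(y)\rangle|\le2C\varepsilon.$$

(iv) Fix $(c',\lambda)$ and an integer vector $y$ with $|X(y)|\ge2^{-\ell-2}$. Then (4.1) confines one entry of $A_i$, given the others, to an interval of length at most $2^{\ell+4}C\varepsilon$. There are at most $(2C\nu+1)^N$ vectors $y$ to consider. So for a suitable $\varepsilon=2^{-\operatorname{poly}(\ell)}$, all these events together have measure at most $\delta/2$. Outside them, $|X(z)-x|<2^{-\ell-2}$. The algorithm evaluates $X(z)$ to within $2^{-\ell-2}$ and rounds its $v$-part.

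For uniqueness, note that for fixed $(c',\lambda)$ as in (ii), $K_1'$ has finitely many solutions with $|v|\le2^\ell$. For almost every $A_i$ they give distinct values to $g_i(x)+\langle A_i,x\rangle$. We exclude the remaining null set. □

## V. Example

Let $a_1,\dots,a_n$ be positive integers with sum $W$. A *partition* is a vector $s\in\{-1,1\}^n$ with $\langle a,s\rangle=0$. Deciding whether one exists is NP-complete [20]. Put $\sigma=(100W)^{-2}$, and consider

$$(5.1)\qquad\max\ \sum_ja_j\big[x_j-(x_j^2-1)^2\big]+\langle c,x\rangle,\quad\text{s.t. }\langle a,x\rangle\le b.$$

**THEOREM 4.** Suppose a partition exists and $|b|,|c|\le\sigma$. Then (5.1) has a global solution. At every global solution the signs of the coordinates form a partition, the multiplier lies in $(1/2,3/2)$, and $H$ is negative definite. If $c=0$, the multiplier can be computed from $b$ and $W$ alone, in time polynomial in $\log W$ and the number of digits required.

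PROOF: The objective tends to $-\infty$ at infinity, so a global solution $x$ exists. Put $e_j=\big||x_j|-1\big|$. Since $(x_j^2-1)^2\ge e_j^2$ and $\sigma e_j\le(a_je_j^2+\sigma^2)/2$, the objective at $x$ is at most

$$(2n+1)\sigma-\tfrac12\sum_ja_je_j^2.$$

Subtracting $\sigma/W$ from each coordinate of a partition gives a feasible point with objective at least $-(2n+2)\sigma$. Hence $\sum a_je_j^2\le14W\sigma$. By the Cauchy-Schwarz inequality, $\sum a_je_j\le W\sqrt{14\sigma}<0.04$. In particular, each $e_j<0.04$.

The constraint is linear, so a multiplier exists. By $K_1$,

$$\lambda^*=1+c_j/a_j-4x_j(x_j^2-1)\in(1/2,\,3/2).$$

Thus $\langle a,x\rangle=b$. The sign vector $s$ of $x$ satisfies $|\langle a,s\rangle|\le\sigma+0.04<1$, so it is a partition. The matrix $H$ is diagonal, with entries $-a_j(12x_j^2-4)<0$.

If $c=0$, each $x_j$ is the largest or the smallest root, $\xi_+(\lambda^*)$ or $\xi_-(\lambda^*)$, of $4\xi^3-4\xi=1-\lambda^*$. Because $s$ is a partition,

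$$b=\tfrac W2\big(\xi_+(\lambda^*)+\xi_-(\lambda^*)\big).$$

On $[1/2,3/2]$ both roots are decreasing, with derivatives bounded away from zero. So $\lambda^*$ can be found by bisection. □

Three conclusions follow.

First, let $(b,c)$ be uniform in the cube $|b|,|c|\le\sigma$. Theorem 2 applies with $d=4$ and $\kappa=1$. With probability exponentially close to one, the single number $\lambda^*$ yields the global solution in polynomial time.

Second, the multiplier is indispensable here. Suppose a polynomial time algorithm found a global solution to within $1/2$, for half of these data, without it. Drawing the digits of $(b,c)$ at random and checking the signs of the output would then show that NP = RP. The same follows if only logarithmically many digits of $\lambda^*$ are used, since all their values could be tried.

Third, the exceptional set cannot be removed unless P = NP. At $b=c=0$ the multiplier is known to be $1$, and the assumptions of second order sufficiency and strict complementarity made in [1] hold. Yet finding a global solution means finding a partition. By the last assertion of Theorem 4, perturbing $b$ alone does not help either, unless NP = RP.

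## VI. Application

Gould and Howe identified $\lambda^*$ with the gradient of the optimal response function

$$f_{\sup}(b)=\sup\{f(x)+\langle c,x\rangle:\ g(x)\le b\}.$$

That result passes from the solution to the marginal values of the resources. Theorem 2 allows one to pass in the other direction, using the marginal values at a single point. Assume:

$A_1$: (P) is separable with blocks of one variable, every $f_j$ is nonlinear, and no $g_{ij}$ is constant.

$A_2$: $(b,c)$ is a nonexceptional point of the cube in Theorem 2, and (P) has a global solution $x^*$ with $|x^*|\le2^\ell$.

$A_3$: $f_{\sup}$ is finite near $b$ and differentiable at $b$, with $0<|\nabla f_{\sup}(b)|\le2^\ell$.

**THEOREM 5.** Under $A_1$, $A_2$ and $A_3$, $x^*$ is the only global solution. It can be computed to accuracy $2^{-\ell}$ in time $\operatorname{poly}(\ell)$ from the data, the support of $\nabla f_{\sup}(b)$, and $\operatorname{poly}(\ell)$ digits of this gradient.

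PROOF: Let $\lambda=\nabla f_{\sup}(b)$, with support $I$, and let $\hat x$ be any global solution. We use the standard envelope argument. For $x$ near $\hat x$,

$$f(x)+\langle c,x\rangle\le f_{\sup}\big(b+g(x)-g(\hat x)\big),$$

with equality at $\hat x$. Differentiating at $\hat x$ gives $K_1$. If $g_i(\hat x)<b_i$, a small decrease in $b_i$ leaves $f_{\sup}$ unchanged, so $\lambda_i=0$. This gives $K_2$, and so $\hat x\in S(\lambda)$.

By $A_1$, the set $I$ is regular and every block satisfies (R). Theorem 2 shows that $S(\lambda)=\{x^*\}$ and computes this point. □
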